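\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\lev}{lev}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{plain}
\newtheorem{example}{Example}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

\title{A Short Convergence Proof for the\\ Fixed Point Quasiconvex Subgradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasiconvex optimization over the fixed point set of a nonexpansive mapping covers fractional programs whose constraint sets are hard to project onto.
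Hishinuma and Iiduka gave a subgradient method for this problem.
They showed that, with diminishing step-sizes, a subsequence of its iterates converges weakly to a solution, and that the whole sequence converges when the space is Euclidean and the solution is unique.
Their proof rests on a H\"older estimate and three lemmas, and it splits according to whether the distance to a solution is eventually monotone.
This paper gives a short proof without cases.
We add a slowly divergent term to the squared distance, so that the sum has to increase infinitely often.
Whenever it increases, one inequality controls both the objective value and the fixed point residual.
The proof does not need the H\"older condition assumed in the original theorem.
\end{abstract}

\section{Introduction}
The subject of this paper is the minimization of a continuous quasiconvex functional under closed convex constraints in a Hilbert space.
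Problems of this kind arise when the objective is a ratio, such as production efficiency.
Their constraint sets are often easy to describe as fixed point sets of nonexpansive mappings even when the metric projections onto them are expensive.

Subgradient methods for quasiconvex functionals move along unit normals to the slices of the objective.
Kiwiel \cite{kiwiel} analyzed the projected method for upper semicontinuous objectives, and Konnov \cite{konnov} estimated the objective gap under a H\"older condition.
Hu, Li, and Yu \cite{hu} treated several variants in a common framework, which requires the iterates to be feasible.
Hishinuma and Iiduka \cite{hi} replaced the projection onto the complicated set with a Krasnosel'ski\u\i--Mann step.
The iterates of their method can be infeasible, so a convergence proof must obtain feasibility and optimality along one and the same subsequence.

Their main theorem \cite[Theorem~3.2]{hi} achieves this by distinguishing two cases: the distance from the iterates to a solution is either eventually nonincreasing, or it increases infinitely often.
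Each case has its own argument.
This scheme, together with the device of going back to the last increase, is associated with Maing\'e \cite[Lemma~3.1]{mainge}, and Iiduka \cite[Theorem~3.2]{iiduka} used it for convex objectives.
Saejung and Yotkaew \cite{saejung} and He and Yang \cite{he} packaged the two cases into lemmas for proving strong convergence.
We know of no proof of \cite[Theorem~3.2]{hi} other than the original one.

This paper removes the distinction.
We add to the squared distance the logarithm of the accumulated step-sizes.
The sum tends to infinity, so the monotone case cannot occur.
At each index where the sum increases, we obtain an inequality of the form
\[
\norm{y_k-T(y_k)}^2<2v_k\ip{g_k,z_k-x_k},
\]
where $x_k$ is the iterate, $g_k$ the subgradient, $v_k$ the step-size, $y_k=x_k-v_kg_k$, and $z_k$ tends to a solution.
The right-hand side is small, which gives feasibility in the limit.
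It is also positive, which gives $f(x_k)\le f(z_k)$ for the objective $f$, and hence optimality in the limit.

Several ingredients are borrowed.
The one-step estimate is the standard computation that also underlies \cite[Lemmas~3.1 and~3.2]{hi}.
Comparing $x_k$ with a solution displaced along $g_k$ goes back to Shor's analysis of the normalized subgradient method \cite{shor} (see \cite[Theorems~1 and~2]{grimmer}).
It appears in the quasiconvex setting in \cite{hi,kiwiel,konnov}, and Kiwiel's results already show that the projected method needs no H\"older condition.
The logarithm is the one familiar from the Abel--Dini theorem on divergent series \cite{knopp}, and our final step is Maing\'e's device.

There are two contributions.
The first is the perturbed choice of indices, which reduces the proof of the main theorem to the inequality above.
The second is a by-product: the theorem holds without the H\"older condition and with a weaker condition on the relaxation parameters.

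Section~\ref{sec:pre} states the problem and the standard facts we use.
Section~\ref{sec:main} recalls the method and proves its convergence.
Section~\ref{sec:compare} compares the proof with the original, and Section~\ref{sec:conclusion} summarizes.
The appendices prove one of the standard facts and the companion result for constant step-sizes.

\section{Mathematical Preliminaries}\label{sec:pre}
We work in the setting of \cite[Section~2]{hi}.

\begin{problem}\label{prob}
Let $H$ be a real Hilbert space, and let $X,D\subset H$ be nonempty closed convex sets.
Let $f$ be a continuous functional on $H$ that is \emph{quasiconvex}, meaning that $\{x\in H:f(x)\le c\}$ is convex for every $c\in\real$.
The task is to
\[
\text{minimize }f(x)\text{ subject to }x\in X\cap D.
\]
\end{problem}

We write $X^\star$ for the solution set, $f_\star$ for the optimal value, $P_D$ for the metric projection onto $D$, and $\nat:=\{1,2,\ldots\}$.
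A mapping $T:H\to H$ is \emph{firmly nonexpansive} if
\begin{equation}\label{eq:firm}
\norm{T(x)-T(y)}^2+\norm{(x-T(x))-(y-T(y))}^2\le\norm{x-y}^2\quad(x,y\in H),
\end{equation}
and $\Fix(T)$ is its set of fixed points.
The \emph{slices} of $f$ are the sets $\lev_{<c}f:=\{x\in H:f(x)<c\}$, and its \emph{subdifferential} is
\[
\partial^\star f(x):=\{g\in H:\ip{g,z-x}\le0\text{ for all }z\in\lev_{<f(x)}f\}.
\]
We use this definition in its contrapositive form: for $g\in\partial^\star f(x)$ and $z\in H$,
\begin{equation}\label{eq:sub}
\ip{g,z-x}>0\quad\Longrightarrow\quad f(x)\le f(z).
\end{equation}

\begin{assum}[{\cite[Assumption~2.1]{hi}}]\label{as:basic}
The data of Problem~\ref{prob} satisfy the following:
\begin{enumerate}[({A}1)]
\item $f$ is finite on all of $H$;
\item $X=\Fix(T)$ for a firmly nonexpansive mapping $T:H\to H$;
\item $X^\star\neq\emptyset$.
\end{enumerate}
\end{assum}

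The next proposition lists the textbook facts that we quote without proof.

\begin{prop}[{\cite[Chapters~2--4]{bc}}]\label{prop:std}
Every bounded sequence in $H$ has a weakly convergent subsequence.
Every closed convex subset of $H$ is weakly closed.
The projection $P_D$ satisfies $\norm{P_D(x)-P_D(y)}\le\norm{x-y}$ for all $x,y\in H$.
\end{prop}

We also use the demiclosedness principle \cite[Chapter~4]{bc}.
For a firmly nonexpansive mapping, it follows at once from \eqref{eq:firm}; see Appendix~\ref{app:demi}.

\begin{prop}\label{prop:demi}
Let $T$ be firmly nonexpansive.
If a bounded sequence $\{u_i\}$ converges weakly to $u$ and $\norm{u_i-T(u_i)}\to0$, then $u\in\Fix(T)$.
\end{prop}

\section{Convergence of the Subgradient Method over a Fixed Point Set}\label{sec:main}
Algorithm~\ref{alg} is the method of Hishinuma and Iiduka.
Throughout this section, $\{x_k\}\subset D$ denotes any sequence that it generates.

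\begin{algorithm}[H]
\caption{Fixed point quasiconvex subgradient method \cite[Algorithm~1]{hi}}\label{alg}
\begin{algorithmic}[1]
\Require $x_1\in D$, $\{v_k\}\subset(0,\infty)$, $\{\alpha_k\}\subset(0,1]$.
\For{$k=1,2,\ldots$}
\State Choose $g_k\in\partial^\star f(x_k)$ with $\norm{g_k}=1$.
\State $x_{k+1}:=P_D(\alpha_kx_k+(1-\alpha_k)T(x_k-v_kg_k))$.
\EndFor
\end{algorithmic}
\end{algorithm}

The original analysis \cite[Assumption~3.1]{hi} imposes three more conditions:
\begin{enumerate}[({A}1)]
\setcounter{enumi}{3}
\item (H\"older condition) there are $L,\beta>0$ such that $|f(z)-f_\star|\le L\norm{z-x^\star}^\beta$ whenever $x^\star\in X^\star$, $f_\star<f(x_k)$, and $z$ lies in the closure of $\lev_{<f(x_k)}f$;
\item $\{x_k\}$ is bounded;
\item $0<\liminf_{k\to\infty}\alpha_k\le\limsup_{k\to\infty}\alpha_k<1$.
\end{enumerate}
Both of its step-size rules have $\sum_kv_k=\infty$.
Together with (A5) and (A6), this implies the following assumption, which we use instead.

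\begin{assum}\label{as:alg}
The sequence $\{x_k\}$ is bounded, and $\sum_{k=1}^\infty(1-\alpha_k)v_k=\infty$.
\end{assum}

Fix $x^\star\in X^\star$, and for $k\in\nat$ put
\begin{align*}
d_k&:=\norm{x_k-x^\star}, & s_k&:=1+\sum_{j=1}^{k-1}(1-\alpha_j)v_j,\\
y_k&:=x_k-v_kg_k, & z_k&:=x^\star+\frac12\Bigl(v_k+\frac1{s_k}\Bigr)g_k.
\end{align*}
We examine the iterates on the index set
\[
K:=\{k\in\nat:d_k^2+\log s_k<d_{k+1}^2+\log s_{k+1}\}.
\]

\begin{lem}\label{lem}
Under Assumptions~\ref{as:basic} and~\ref{as:alg}, the set $K$ is infinite and has the following properties.
\begin{enumerate}[\rm(i)]
\item If $k\in K$, then
\begin{equation}\label{eq:key}
\norm{y_k-T(y_k)}^2<2v_k\ip{g_k,z_k-x_k},
\end{equation}
and consequently $f(x_k)\le f(z_k)$.
\item We have $d_{k+1}\le d_k+v_k$ for all $k\in\nat$, and $d_{k+1}\le d_k$ for $k\notin K$.
\end{enumerate}
\end{lem}

\begin{proof}
The set $K$ is infinite because $d_k^2+\log s_k\to\infty$.
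The point $x^\star$ is fixed by both $P_D$ and $T$.
Using the nonexpansivity of $P_D$ with the convexity of $\norm{\cdot}^2$, and then \eqref{eq:firm}, we get for every $k\in\nat$
\begin{align}
d_{k+1}^2
&\le\alpha_kd_k^2+(1-\alpha_k)\norm{T(y_k)-x^\star}^2\nonumber\\
&\le\alpha_kd_k^2+(1-\alpha_k)\bigl(\norm{y_k-x^\star}^2-\norm{y_k-T(y_k)}^2\bigr)\nonumber\\
&=d_k^2+(1-\alpha_k)\bigl(2v_k\ip{g_k,x^\star-x_k}+v_k^2-\norm{y_k-T(y_k)}^2\bigr).\label{eq:step}
\end{align}

(i) Since $\log(1+t)\le t$, we have $\log s_{k+1}\le\log s_k+(1-\alpha_k)v_k/s_k$.
Add this to \eqref{eq:step}, and note that $v_k^2+v_k/s_k=2v_k\ip{g_k,z_k-x^\star}$.
For $k\in K$, the result is
\[
0<(1-\alpha_k)\bigl(2v_k\ip{g_k,z_k-x_k}-\norm{y_k-T(y_k)}^2\bigr).
\]
As $1-\alpha_k\ge0$, this proves \eqref{eq:key}.
In particular, $\ip{g_k,z_k-x_k}>0$, so $f(x_k)\le f(z_k)$ by \eqref{eq:sub}.

(ii) Inequality \eqref{eq:step} and the Cauchy--Schwarz inequality give $d_{k+1}^2\le(d_k+v_k)^2$.
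For $k\notin K$, we have $d_{k+1}^2-d_k^2\le\log s_k-\log s_{k+1}\le0$.
\end{proof}

\subsection{Constant step-size rule}
Lemma~\ref{lem} yields both bounds of \cite[Theorem~3.1]{hi}, and it yields them along a common subsequence.
The main theorem does not depend on this result, whose proof is in Appendix~\ref{app:const}.

\begin{thm}\label{thm:const}
Let $v_k=v>0$ for all $k\in\nat$, and let Assumptions~\ref{as:basic}, \ref{as:alg}, and {\rm(A4)} hold.
Then, with $M:=4\sup_kd_k+4v+2$,
\[
\limsup_{k\in K,\ k\to\infty}f(x_k)\le f_\star+L\Bigl(\frac v2\Bigr)^\beta
\quad\text{and}\quad
\sup_{k\in K}\norm{x_k-T(x_k)}^2\le Mv.
\]
\end{thm}

\subsection{Diminishing step-size rule}
We now come to the main theorem.
Its conclusions are those of \cite[Theorem~3.2]{hi}.
The hypotheses made there are (A1)--(A6), $v_k\to0$, and $\sum_kv_k=\infty$, and they imply the ones below.

\begin{thm}\label{thm:main}
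Let Assumptions~\ref{as:basic} and~\ref{as:alg} hold, and let $v_k\to0$.
Then some subsequence of $\{x_k\}$ converges weakly to a point of $X^\star$.
If moreover $H=\real^N$ and $X^\star=\{x^\star\}$, then the whole sequence $\{x_k\}$ converges to $x^\star$.
\end{thm}

\begin{proof}
Since $v_k\to0$ and $s_k\to\infty$, we have $z_k\to x^\star$ in norm, and so $f(z_k)\to f_\star$.
As $\{x_k\}$ is bounded, Lemma~\ref{lem}(i) shows that
\[
\norm{y_k-T(y_k)}\to0\quad\text{and}\quad\limsup f(x_k)\le f_\star\qquad(k\in K,\ k\to\infty).
\]
The bounded sequence $\{x_k\}_{k\in K}$ has a weakly convergent subsequence.
Let $u$ be the limit of any such subsequence.
The corresponding points $y_k$ also converge weakly to $u$, because $\norm{y_k-x_k}=v_k$.
Hence $u\in\Fix(T)$ by Proposition~\ref{prop:demi}.
For every $\epsilon>0$, the closed convex set $\{x\in D:f(x)\le f_\star+\epsilon\}$ contains a tail of the subsequence, and therefore contains $u$.
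Thus $u\in X^\star$, which is the first assertion.

Now let $H=\real^N$ and $X^\star=\{x^\star\}$.
We have just shown that $x^\star$ is the only cluster point of the bounded sequence $\{x_k\}_{k\in K}$, so $d_k\to0$ along $K$.
For $n>\min K$, let $m(n)$ be the largest element of $K$ smaller than $n$.
Then $m(n)\to\infty$ because $K$ is infinite, and Lemma~\ref{lem}(ii) gives
\[
d_n\le d_{m(n)+1}\le d_{m(n)}+v_{m(n)}\to0.\qedhere
\]
\end{proof}

\section{Comparison with the Existing Proof}\label{sec:compare}
The proof in \cite{hi} has four stages, each of which is removed or shortened here.
\begin{enumerate}[1.]
\item It bounds the objective gap by a power of $\ip{g_k,x_k-x^\star}$, using (A4) and the distance from $x^\star$ to the boundary of a slice \cite[Proposition~2.4]{hi}.
Here, the definition \eqref{eq:sub} is applied at the single point $z_k$.
\item It derives one recursion for the objective value, valid only when $f_\star<f(x_k)$, and another for the residual \cite[Lemmas~3.1 and~3.2]{hi}.
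Here, \eqref{eq:step} serves both purposes and holds for every $k$.
\item It proves $\liminf_kf(x_k)\le f_\star$ by summation and contradiction \cite[Lemma~3.3]{hi}, and then establishes feasibility and optimality separately in each of the two cases, using Opial's inequality.
Here, no recursion is summed, and both properties are read off from \eqref{eq:key} once.
\item It goes through the two cases again to obtain convergence of the whole sequence \cite[Appendix~F]{hi}.
Here, the set $K$ is reused.
\end{enumerate}

The term $\log s_k$ is what eliminates the cases.
Without it, $K$ would be the set of indices at which $d_k$ increases, and this set may be finite.
The term diverges, which makes $K$ infinite.
Its increments are $o((1-\alpha_k)v_k)$, so its only cost is the vanishing displacement $g_k/(2s_k)$ in $z_k$.

Omitting (A4) also enlarges the class of admissible objectives.

\begin{example}
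Let $H=\real$, $T=\Id$, $D=[-1,1]$, $x_1=1$, $\alpha_k=1/2$, and $v_k=1/k$.
Put $f(0):=0$ and $f(x):=1/\log(e+1/|x|)$ for $x\neq0$.
This $f$ is continuous and strictly increasing in $|x|$, so Theorem~\ref{thm:main} gives $x_k\to0$.
Condition {\rm(A4)} fails, since $f(x)/|x|^\beta\to\infty$ as $x\to0$ for every $\beta>0$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
We proved the convergence theorem of Hishinuma and Iiduka by looking only at the indices where $\norm{x_k-x^\star}^2+\log s_k$ increases.
At those indices, a single inequality gives asymptotic feasibility and optimality, and at all other indices the distance to $x^\star$ does not grow.
Both assertions of the theorem follow, with no case distinction and no H\"older condition.

\appendix
\section{Proof of Proposition~\ref{prop:demi}}\label{app:demi}
\begin{proof}
Put $R:=\Id-T$.
Substituting $T=\Id-R$ into \eqref{eq:firm} and expanding gives
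\[
\norm{R(u_i)-R(u)}^2\le\ip{R(u_i),u_i-u}-\ip{R(u),u_i-u}.
\]
Both terms on the right tend to $0$, and the left-hand side tends to $\norm{R(u)}^2$.
Hence $R(u)=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}
\begin{proof}
Let $k\in K$, so that $f(x_k)\le f(z_k)$.
If $f_\star<f(x_k)$, then by continuity the segment from $x^\star$ to $z_k$ has a first point $w$ with $f(w)=f(x_k)$.
The points before $w$ lie in $\lev_{<f(x_k)}f$, so (A4) applies to $w$ and gives
\[
f(x_k)-f_\star\le L\norm{w-x^\star}^\beta\le L\Bigl(\frac v2+\frac1{2s_k}\Bigr)^\beta.
\]
The resulting bound on $f(x_k)-f_\star$ is trivial if $f(x_k)\le f_\star$.
Letting $k\to\infty$ in $K$ proves the first inequality.

By \eqref{eq:firm}, the mapping $\Id-T$ is nonexpansive, so $\norm{x_k-T(x_k)}\le\norm{y_k-T(y_k)}+v$.
Using \eqref{eq:key} and $\norm{z_k-x_k}\le d_k+(v+1)/2$, we obtain
\[
\norm{x_k-T(x_k)}^2\le2\norm{y_k-T(y_k)}^2+2v^2\le(4d_k+4v+2)v\le Mv\quad(k\in K).\qedhere
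\]
\end{proof}

\end{document}
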